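# Adaptive minimax regression on the interval with a limited number of design stages

Claude

*Autonomous unpublished manuscript*

**Abstract:**
A regression function, analytic and bounded in an ellipse of unknown size with foci $\pm1$, is to be estimated at every point of $[-1,1]$ from $n$ noisy values. Under the Chebyshev design, an estimator which keeps the parametric rate on the pseudo-parametric classes must pay a factor of order $\log\log n$ on the non-parametric ones. We determine this payment when the knots may be chosen in $r$ stages.

For every $r\ge2$, possibly growing with $n$, the attainable payments, regarded as functions of the ellipse, are characterized by a Kraft inequality with an exact constant. On a fixed class each additional stage replaces the payment, in order of magnitude, by its logarithm. The payment can be kept bounded if and only if $r\ge\log^*n-O(1)$. For the worst case over the whole non-parametric scale, three stages are as good as any larger number, and two stages cost exactly twice as much.

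**Keywords:** Non-parametric statistics, adaptive estimation, sequential design, analytic functions, Kraft inequality.
**AMS Subject Classification:** Primary 62G08, 62L05; secondary 62C20.

## 1 Introduction

Let $E_\gamma$ be the open ellipse with foci $\pm1$ whose semi-axes add up to $e^\gamma$. Let $\mathcal A(\gamma,M)$ consist of the functions which are analytic in $E_\gamma$, bounded there by $M$, and real on $[-1,1]$. This paper concerns point-wise estimation of such a function, with the loss $|\cdot|^p$, $p>0$, from the observations

$$y_i=f(x_i)+\xi_i,\qquad i=1,\dots,n, \tag{1}$$

where the $\xi_i$ are independent $\mathcal N(0,\sigma^2)$ and $\sigma$ is known.

Artiles Martínez and Levit [2002] studied two aspects of this problem. The first is the design. For known $\gamma$, the Chebyshev knots give the minimax variance $\sigma^2N_\gamma/n$ inside the interval, where $N_\gamma=(\log n)/(2\gamma)$. Unlike the equidistant knots, they retain this order at the end-points. The second aspect is adaptation. If $\gamma$ is unknown, and the estimator has to be $\sqrt n$-consistent on the pseudo-parametric classes ($\gamma\gtrsim\log n$), then under the Chebyshev design this variance must be multiplied by $p\log N_\gamma$. We call such a multiplier the *payment* for adaptation.

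It is natural to ask whether the design, which cures the loss at the end-points, can also cure this one. A feature of the analytic scale suggests that it might. All fixed classes $\mathcal A(\gamma,M)$ have the same rate, so the payment does not come from a conflict between them. It comes from the need to make false alarms very rare when $f$ is nearly a polynomial of low degree, and an alarm can be checked by observing again where it was raised. We therefore ask: *what is the payment if the knots are chosen in $r$ stages, and how many stages does it take to remove it?*

Put
$$\ell_1=\log\log n,\qquad \ell_{k+1}=\max(1,\log\ell_k),\qquad \kappa=\frac{2p}{p+2},$$
and let $\Pi_m$ denote the payment on the band $e^m\le\gamma<e^{m+1}$. We show that the payments attainable with $r\ge2$ stages are those which satisfy

$$\sum_m e^{-\Pi_m/\kappa}\le e^{-\ell_r}. \tag{2}$$

The condition is necessary and sufficient, up to an arbitrarily small change of $\kappa$ and an additive constant in $\Pi_m$ (Theorems 1 and 2). For $p=2$ and a fixed class, it leads to the following asymptotic mean square errors, in units of $\sigma^2N_\gamma/n$.

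| Design | Payment |
|---|---|
| Chebyshev, inner points (Artiles Martínez and Levit) | $2\log\log n$ |
| two stages | $\log\log\log n$ |
| three stages | $\log\log\log\log n$ |
| $\log^*n-O(1)$ stages, and no fewer | $O(1)$ |

Here $\log^*n$ is the number of logarithms needed to bring $n$ down to $1$ or less. In particular, a single procedure can have mean square error $O(n^{-1}\log n)$ on every fixed class and $O(n^{-1})$ on the pseudo-parametric classes. No design chosen in advance permits this.

The payment for point-wise adaptation was discovered by Lepski [1990]; see also Brown and Low [1996]. The pseudo-parametric formulation goes back to Lepski and Levit [1998]. For sequential designs, Castro, Willett and Nowak [2006] and Bull [2013] showed that the powers of $n$ in the Hölder rates cannot be improved, and obtained gains for spatially inhomogeneous functions. Efromovich [2008] used sequential designs to adapt to heteroscedastic noise. These works do not determine the payment for point-wise adaptation.

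Several of our tools have precedents. Repeated measurement of the coordinates which survive a test is the principle of Haupt, Castro and Nowak [2011] and of Malloy and Nowak [2014]. Iterated logarithms and the number $\log^*$ of rounds occur, up to constant factors, in the work of Agarwal, Agarwal, Assadi and Khanna [2017] on selecting the most biased coins. That is the closest precedent we know for the dependence on $r$. Kraft-type weights are a familiar sufficient condition in model selection (Barron, Birgé and Massart [1999]). Mixing over frequencies in a lower bound follows Spokoiny [1996]. Randomization, which we need to reach the exact constant, is a classical device of minimax design (cf. Wu [1981]).

Section 2 collects the analytic tools. Section 3 defines the multistage procedures and their payments. Section 4 contains the upper bound, the lower bound and their consequences.

## 2 The basic tools

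### 2.1 The class $\mathcal A(\gamma,M)$

We substitute $x=\cos t$, $t\in[0,\pi]$, and write $f(t)$ for $f(\cos t)$. Let $\omega$ be the uniform distribution on $[0,\pi]$, and let $J_\eta=[\eta,\pi-\eta]$.

Two classical facts will be used (cf. Timan [1963], Sect. 3.7). First, if $f\in\mathcal A(\gamma,M)$, then

$$f(t)=\sum_{l\ge0}a_l\cos lt,\qquad |a_l|\le2Me^{-\gamma l}. \tag{3}$$

Second, the Chebyshev polynomial $\cos(l\arccos x)$ is bounded by $e^{\gamma l}$ in $E_\gamma$.

### 2.2 Chebyshev kernels

For an integer $N\ge1$ put
$$K_N(t,s)=1+2\sum_{l=1}^{N-1}\cos lt\cos ls,\qquad \varphi_{t,N}(s)=N^{-1/2}K_N(t,s).$$
Given $\varepsilon>0$, fix an even $C^\infty$ function $\psi$ which is non-increasing on $[0,\infty)$, equals $1$ on $[0,1]$ and vanishes on $[1+\varepsilon,\infty)$. For real $N\ge1$ put
$$V_N(t,s)=1+2\sum_{l\ge1}\psi(l/N)\cos lt\cos ls .$$
The Chebyshev design with $n_0$ knots corresponds to $s_i=(2i-1)\pi/(2n_0)$, $1\le i\le n_0$. The functions $1$ and $\sqrt2\cos ls$, $1\le l<n_0$, are orthonormal with respect to the uniform distribution on these knots.

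**Lemma 1** *Let $t,s\in[0,\pi]$.*

(a) $|\varphi_{t,N}(s)|+N^{-1}|\varphi_{t,N}'(s)|\le C\sqrt N\,(1+N|t-s|)^{-1}$.

(b) *$K_N(t,t)\le2N$, and $|K_N(t,t)-N|\le C_\eta$ for $t\in J_\eta$. Moreover,*
$$\int\varphi_{t,N}^2\,d\omega=\frac{K_N(t,t)}N,\qquad \int_{J_\eta}\varphi_{t,N}^2(s)\,\omega(dt)\le1+\frac{C_\eta}N .$$

(c) *For every $a>0$, $\;|V_N(t,s)|+N^{-1}|\partial_tV_N(t,s)|\le C_{a,\varepsilon}N(1+N|t-s|)^{-a}$.*

(d) *If $f\in\mathcal A(\gamma,M)$ and $(1+\varepsilon)N\le n_0$, then*
$$\Big|\frac1{n_0}\sum_iV_N(t,s_i)f(s_i)-f(t)\Big|\le C_\varepsilon\frac{Me^{-\gamma N}}{1-e^{-\gamma}} .$$

**Proof.** We have $K_N(t,s)=D_N(t-s)+D_N(t+s)$, where $D_N(v)=\sin((N-\frac12)v)/(2\sin\frac v2)$. Also $\operatorname{dist}(t+s,2\pi\mathbb Z)\ge|t-s|$. This gives (a) and the bounds on $K_N(t,t)$.

The identity in (b) is Parseval's. The last inequality in (b) follows from it by symmetry when $s\in J_{\eta/2}$, and from (a) otherwise.

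Part (c) follows from the same decomposition by Poisson summation, because the Fourier transform of $\psi$ decreases rapidly.

The operator in (d) reproduces cosine polynomials of degree at most $N$, and by (c) it is bounded in the uniform norm. It remains to apply (3). □

### 2.3 Design measures

For a finite measure $\mu$ on $[0,\pi]$ let $\mu^*(t)=\sup_{h>0}\mu([t-h,t+h])/h$. The Hardy–Littlewood inequality (Rudin [1987], Theorem 7.4) states that

$$\omega\{\mu^*>y\}\le C\mu([0,\pi])/y. \tag{4}$$

For non-increasing $g\ge0$ one has $\int g(|t-s|)\mu(ds)\le\mu^*(t)\int_0^\infty g$. Hence, by Lemma 1(a),

$$\int|\varphi_{t,N}\varphi_{t,N'}|\,d\mu\le C\mu^*(t)(N/N')^{1/4},\qquad N\le N'. \tag{5}$$

The integral $\int\varphi_{t,N}^2d\mu$ measures the information which the design $\mu$ supplies at the point $t$ and the frequency $N$. The next lemma says that, in most blocks of frequencies, one probability density bounds this information for all frequencies of the block. It is an elementary relative of the oscillation inequalities of Jones, Kaufman, Rosenblatt and Wierdl [1998].

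**Lemma 2** *Let $\Lambda\ge2$ and $B=\lceil\Lambda\rceil$. Let $\mathcal N_1,\dots,\mathcal N_B$ be non-empty finite sets of integers with $\min\mathcal N_1\ge\Lambda^3$ and $\min\mathcal N_{b+1}\ge\Lambda^7\max\mathcal N_b$. For every probability measure $\mu$ there are probability densities $g_1,\dots,g_B$ with respect to $\omega$, depending measurably on $\mu$, such that*
$$\frac1B\sum_{b=1}^B\omega\Big\{t\in J_\eta:\ \max_{N\in\mathcal N_b}\int\varphi_{t,N}^2\,d\mu>g_b(t)+\eta\Big\}\le C_\eta\Lambda^{-1/4}.$$

**Proof.** We may assume that $\Lambda$ is large. The separation of the blocks allows us to choose $h_1>\dots>h_{B+1}$ in $\{\pi2^{-k}:k\ge0\}$ so that
$$Nh_b\ge\Lambda^3,\qquad Nh_{b+1}\le\Lambda^{-3}\qquad(N\in\mathcal N_b).$$
Divide $[0,\pi]$ into cells of length $h_b$, and let $g_b=\mu(D)/\omega(D)$ on each cell $D$. Then $(g_b)$ is a martingale under $\omega$, and $g_b\le\pi\mu^*$.

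Denoting by $\mathbf E_b$ the average over these cells, we have
$$\mathbf E_b(\sqrt{g_{b+1}}-\sqrt{g_b})^2=2\sqrt{g_b}\,\big(\sqrt{g_b}-\mathbf E_b\sqrt{g_{b+1}}\big).$$
The last bracket is non-negative, and its integrals telescope to a sum not exceeding $1$. Put $e_b=(g_{b+1}-g_b)\mathbb 1\{g_b\le\pi\Lambda\}$. Since $\|\sqrt{g_{b+1}}+\sqrt{g_b}\|_2\le2$, the Cauchy–Schwarz inequality gives $\sum_b\|e_b\|_1^2\le8\sqrt{\pi\Lambda}$. Therefore

$$B^{-1}\sum_b\|e_b\|_1\le C\Lambda^{-1/4}. \tag{6}$$

Fix $b$. Outside a set of measure $C/\Lambda$, a point $t\in J_\eta$ satisfies $\mu^*(t)\le\Lambda$ and lies at distance at least $h_b/\Lambda$ from the ends of its cell $D$. For such $t$ and every $N\in\mathcal N_b$, Lemma 1 yields
$$\int_{D^c}\varphi_{t,N}^2\,d\mu\le\frac{C\mu^*(t)\Lambda}{Nh_b},\qquad
\Big|\int_D\varphi_{t,N}^2\,(d\mu-g_{b+1}d\omega)\Big|\le C\mu^*(t)Nh_{b+1},$$
$$\int_D\varphi_{t,N}^2\,g_{b+1}\,d\omega\le g_b(t)(1+C_\eta/N)+C(|e_b|\omega)^*(t).$$
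Thus $\int\varphi_{t,N}^2d\mu\le g_b(t)+C_\eta/\Lambda+C(|e_b|\omega)^*(t)$. Now apply (4) and (6). □

## 3 Regression in several stages

### 3.1 The statistical setting

Let $\zeta$ be an auxiliary random variable, independent of the noise, and let $\mathcal G_i=\sigma(\zeta,y_1,\dots,y_i)$. In a *sequential design* each knot $x_i\in[-1,1]$ in (1) is $\mathcal G_{i-1}$-measurable. Knots may be repeated.

**Definition 1** *A sequential design has $r$ stages if there are stopping times $0=\nu_0\le\nu_1\le\dots\le\nu_r=n$ such that $\nu_k$ and $(x_1,\dots,x_{\nu_k})$ are $\mathcal G_{\nu_{k-1}}$-measurable for each $k$. An $r$-stage procedure is such a design together with an estimator $\hat f_n(x)$, $x\in[-1,1]$, jointly measurable in $(x,\zeta,y_1,\dots,y_n)$.*

Throughout, $r=r_n\ge2$ is an arbitrary sequence. The choice $r=n$ covers all sequential designs. The same design has to serve every $x$, since otherwise one would put all the knots at $x$.

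### 3.2 The payment in functional scales

Write $L=\log n$, so that $N_\gamma=L/(2\gamma)$. The following is the pseudo-parametric requirement of Artiles Martínez and Levit, taken uniformly in $x$.

**Definition 2** *A sequence of $r_n$-stage procedures belongs to $\mathcal F_p(r)$ if, for all constants $C_+,M_+>0$,*
$$\limsup_{n\to\infty}\ \sup_x\ \sup_{f\in\mathcal A(L/C_+,M_+)}\mathbf E_f\big|\sqrt n\,(\hat f_n(x)-f(x))\big|^p<\infty .$$

**Definition 3** *The payment of a procedure at $\upsilon=(\gamma,M)$ is*
$$\Pi_n(\upsilon)=\frac n{\sigma^2N_\gamma}\ \sup_x\ \sup_{f\in\mathcal A(\upsilon)}\big(\mathbf E_f|\hat f_n(x)-f(x)|^p\big)^{2/p}.$$

We study the payment on the scale
$$\Gamma_n=\{(\gamma,M):\ L^{-1}\le\gamma\le L^{1/2},\ \ L^{-1}\le M\le L\}.$$
For large $n$ it contains every fixed pair $(\gamma,M)$. It also contains the regular non-parametric scales of Artiles Martínez and Levit, on which $L^{-1}\ll\gamma\ll\log L$ and $L^{-1}\ll M^2\ll L$.

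We divide $\Gamma_n$ into the *bands* $\Gamma_{n,m}=\{\upsilon\in\Gamma_n:\ e^m\le\gamma<e^{m+1}\}$. Let $\mathcal M_n$ be the set of integers $m$ for which the band is non-empty. Then $|\mathcal M_n|=\frac32\ell_1+O(1)$.

## 4 Adaptive minimax regression in $r$ stages

### 4.1 Upper bound on the payment

**Theorem 1** *Let $p,\delta>0$, and let the numbers $c_m=c_{n,m}\in(0,\infty]$ satisfy*
$$\sum_{m\in\mathcal M_n}e^{-c_m}\le e^{-\ell_r}.$$
*There is a sequence of procedures in $\mathcal F_p(r)$ such that, for all large $n$ and all $m\in\mathcal M_n$,*
$$\sup_{\upsilon\in\Gamma_{n,m}}\Pi_n(\upsilon)\le(\kappa+\delta)c_m+C .$$
*The constant $C$ depends only on $p,\delta,\sigma$. The stages after the first need at most $\delta n$ observations.*

**The parameters.** Fix a small $\varepsilon\in(0,1/4)$. Below, $C$ and $c$ denote positive constants depending on $p,\varepsilon,\sigma$. A large number $A$ will be chosen in terms of these constants, and $n$ is then taken large.

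Choose an integer $q$ with $(1+\varepsilon)^{q/4}\ge1+2\varepsilon^{-3/2}$. Put
$$N_j=\tfrac12(1+\varepsilon)^jL^{1/2}\quad(j\ge0),\qquad N_{-q}=d=\lfloor L^{1/6}\rfloor .$$
Let $j(\gamma)$ be the least $j\ge0$ with $N_j\ge(1+\varepsilon)N_\gamma$. The integers $0\le j\le j(1/L)$ are called *levels*. There are at most $C\ell_1$ levels, and $N_j\le L^2$ for each of them. Level $j$ will be compared with the index
$$j'=q(\lfloor j/q\rfloor-1),\qquad j-2q<j'\le j-q .$$

Next we regularize the $c_m$ by setting
$$z(m)=\min\Big(\log|\mathcal M_n|,\ \min_{m'}\big(c_{m'}-\ell_r+|m-m'|\big)\Big).$$
This function is $1$-Lipschitz, $0\le z(m)\le c_m-\ell_r$, and $\sum_me^{-z(m)}\le4$. For a level $j$ let $z_j=z(m)$, where $m$ is the band containing $\gamma=\max(L/(2N_j),1/L)$. Then

$$\sum_je^{-z_j}\le C,\qquad e^{z_j}\le2\ell_1,\qquad z_{j(\gamma)}+\ell_r\le c_m+1\ \text{ on }\Gamma_{n,m}. \tag{7}$$

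Define $R_1=\ell_r+A$ and $R_{k+1}=\min(e^{R_k},\ell_1)$, stopping at the first index $r'$ with $R_{r'}=\ell_1$. Since $e^{\ell_{k+1}}\ge\ell_k$, we have $2\le r'\le r$ for large $n$. Also $R_k\ge2^{k-2}A$, and in particular $r'\le C\ell_1$. The thresholds are
$$\lambda_j^2=2(1+4\varepsilon)(z_j+R_1).$$

**The first stage.** Let $w_*=1+2/p=2/\kappa$. Draw $U$ uniformly from $[0,\pi]$ and put
$$w(t)=\max\Big(\varepsilon,\ w_*\big(\tfrac2\pi\operatorname{dist}(t+U,\pi\mathbb Z)\big)^{2/p}\Big).$$
This function is $C$-Lipschitz and $\int w\,d\omega\le1+\varepsilon$. For every $t$,

$$\mathbf P(w(t)\le y)\le(y/w_*)^{p/2},\qquad y>0. \tag{8}$$

Let $\chi=1$ on $J_{2\varepsilon}$ and $\chi=2$ elsewhere. Put $n'=n/(1+(3+2w_*)\varepsilon)$ and $n_0=\lfloor\sqrt n\rfloor$. At each Chebyshev knot $s_i$, $i\le n_0$, take $\lceil n'w(s_i)\chi(s_i)/n_0\rceil$ observations, and denote their mean by $\bar y_i^{(1)}$. This uses at most $n-\varepsilon n'$ observations.

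For $1\le N\le L^3$ define
$$\tilde f_N(t)=\frac1{n_0}\sum_iV_N(t,s_i)\,\bar y_i^{(1)}.$$
Given $U$, this estimator is Gaussian with variance at most $CN/n$. Its bias is bounded by Lemma 1(d) and *does not depend on $U$*. Write $b_j(t)$ for the bias of $\tilde f_{N_j}(t)$, and put
$$H_j=V_{N_j}-V_{N_{j'}},\qquad\sigma_j^2=\frac{\sigma^2N_j}{n'},\qquad\hat\sigma_j^2(t)=\frac{(1+2\varepsilon)\sigma_j^2}{w(t)} .$$

**The later stages.** For $2\le k\le r'$ let $\bar y_i^{(k)}$ be the mean of $\lceil n'R_k/n_0\rceil$ new observations at $s_i$. We regard all these variables as defined in advance. The design reveals only some of them.

For each level $j$ divide $[0,\pi]$ into $\lceil N_j\rceil$ equal cells. The *$k$-th window* of a cell $D$ consists of the knots within distance $R_k^\varepsilon/N_j$ of $D$. For $t\in D$ and $1\le k\le r'$ put
$$T_j^{(k)}(t)=\frac1{n_0}\sum_iH_j(t,s_i)\,\tilde y_i,\qquad W_{j,D}^{(k)}=\sup_{t\in D}\frac{|T_j^{(k)}(t)|}{\hat\sigma_j(t)},$$
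where $\tilde y_i=\bar y_i^{(k)}$ in the $k$-th window and $\tilde y_i=\bar y_i^{(1)}$ outside it. Since the kernel is not truncated, the mean of $T_j^{(k)}(t)$ is exactly $b_j(t)-b_{j'}(t)$ for every $k$.

At stage $1$ all cells are examined. A cell examined at stage $k$ *survives* if $W^{(k)}_{j,D}>\lambda_j$. For $k<r'$ let
$$\alpha_{j,k}=e^{-z_j}R_{k+1}^{-1-2\varepsilon}.$$
If more than $\alpha_{j,k}N_j$ cells of level $j$ survive stage $k$, the level is declared *saturated* and is not examined again. Otherwise, at stage $k+1$ we observe $\bar y_i^{(k+1)}$ in the $(k+1)$-th windows of its surviving cells, and examine those cells. Any observations left over at the end are ignored.

**The estimator.** Level $j$ is *active at $t$* if it is saturated, or if its cell containing $t$ survives all $r'$ stages. Draw $U'$ uniformly from $\{1,\dots,v\}$, where $v=\lceil\varepsilon^{-3p/2}\rceil$, independently of everything else. If $\hat\jmath$ is the largest level active at $t$, put
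$$\hat\imath=q(\lfloor\hat\jmath/q\rfloor+U')>\hat\jmath,\qquad\hat f_n(t)=\tilde f_{N_{\hat\imath}}(t).$$
If no level is active, put $\hat\imath=-q$ and $\hat f_n(t)=\tilde f_{\hat l}(t)$, where $\hat l$ is given by Lepski's rule
$$\hat l=\min\big\{l\in\{1,\dots,d\}:\ |\tilde f_{l'}(t)-\tilde f_l(t)|\le\sigma l'/\sqrt n\ \text{ for }l'=l,\dots,d\big\}.$$

The analysis rests on the following lemma, in which variances and probabilities are conditional on $U$.

**Lemma 3** *If $A$, and then $n$, are large enough, the following statements hold.*

(a) *$\mathbf{Var}\,T_j^{(1)}(t)\le\hat\sigma_j^2(t)$, and $\mathbf{Var}\,T_j^{(k)}(t)\le C\sigma_j^2/R_k$ for $k\ge2$.*

(b) *Stages $2,\dots,r'$ never use more than $\varepsilon n'$ observations in total.*

(c) *If $\sup_t|b_j(t)-b_{j'}(t)|\le\sigma_j$, then $\mathbf P(j\text{ is active at }t)\le L^{-2p-2}$ for every $t$.*

**Proof of lemma.** (a) By discrete orthogonality, $n_0^{-1}\sum_iH_j^2(t,s_i)\le K_N(t,t)$ with $N=\lceil(1+\varepsilon)N_j\rceil$. Either $N_{j'}\ge cN_j$ or $N_{j'}=d$, so Lemma 1(c) gives

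$$\frac1{n_0}\sum_{|s_i-t|>y/N_j}H_j^2(t,s_i)\le CN_jy^{-1/\varepsilon}+Cd,\qquad y\ge1. \tag{9}$$

For the first stage,
$$\mathbf{Var}\,T_j^{(1)}(t)\le\frac{\sigma^2}{n'n_0}\sum_i\frac{H_j^2(t,s_i)}{w(s_i)\chi(s_i)} .$$
By (9), the knots with $|s_i-t|>N_j^{-1/2}$ contribute $o(\sigma_j^2)$. At the remaining knots $w(s_i)=w(t)(1+o(1))$, and $\chi(s_i)=2$ if $t\notin J_\varepsilon$. The first bound now follows from Lemma 1(b).

For $k\ge2$ the window contributes at most $C\sigma_j^2/R_k$. So does its complement, by (9) with $y=R_k^\varepsilon$, because $d/N_j\le1/\ell_1\le1/R_k$.

(b) A $k$-th window contains at most $Cn_0R_k^\varepsilon/N_j$ knots. By (7), the total cost is at most
$$Cn'\sum_j\sum_{k=2}^{r'}\alpha_{j,k-1}R_k^{1+\varepsilon}\le Cn'\sum_{k=2}^{r'}R_k^{-\varepsilon}\le CA^{-\varepsilon}n' .$$

(c) We use Gaussian concentration: an $a$-Lipschitz function of a standard Gaussian vector exceeds its mean by $y$ with probability at most $e^{-y^2/(2a^2)}$ (Boucheron, Lugosi and Massart [2013], Theorem 5.6).

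Within a cell, Lemma 1(c) gives $\mathbf{Var}\,\partial_tT_j^{(k)}\le CN_j^2\sigma_j^2$. Bounding a supremum by one value plus the integral of the absolute derivative, we obtain $\mathbf EW_{j,D}^{(k)}\le C$. Hence, by (a),

$$\mathbf P(W_{j,D}^{(1)}>C+y)\le e^{-y^2/2},\qquad\mathbf P(W_{j,D}^{(k)}>C+y)\le e^{-cR_ky^2}\quad(k\ge2). \tag{10}$$

For large $A$ we have $(\lambda_j-1-C)^2\ge2(1+3\varepsilon)(z_j+R_1)$. Since $R_{r'}=\log L$, a given cell survives the last stage with probability at most $L^{-cA}$.

It remains to bound the probability of saturation at a stage $k<r'$. Integration of (10) bounds $\mathbf E(W_{j,D}^{(k)}-\lambda_j+1)_+^2$ by $2e^{-(1+3\varepsilon)(z_j+R_1)}$ if $k=1$, and by $e^{-2cR_k(z_j+A)}$ if $k\ge2$. As $\alpha_{j,k}\ge e^{-z_j-(1+2\varepsilon)R_k}$, both bounds are at most $\alpha_{j,k}/8$ for large $A$. Consider
$$\Phi=\Big(\sum_D(W_{j,D}^{(k)}-\lambda_j+1)_+^2\Big)^{1/2},$$
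where the sum is over all cells of level $j$, examined or not. Then $\mathbf E\Phi\le\frac12(\alpha_{j,k}N_j)^{1/2}$, whereas saturation at stage $k$ implies $\Phi>(\alpha_{j,k}N_j)^{1/2}$.

We claim that $\Phi$ is a $C$-Lipschitz function of the standardized errors of the $\bar y_i^{(1)}$ and $\bar y_i^{(k)}$. If the errors at $s_i$ change by at most $\delta_i$, then $W_{j,D}^{(k)}$ changes by at most
$$C(n_0/N_j)^{1/2}\sum_ia_{D,i}\delta_i,\qquad a_{D,i}=n_0^{-1}\sup_{t\in D}|H_j(t,s_i)| .$$
By Lemma 1(c), the matrix $(a_{D,i})$ has row sums at most $C$ and column sums at most $CN_j/n_0$. Its Euclidean operator norm is therefore at most $C(N_j/n_0)^{1/2}$, which proves the claim.

Consequently saturation at stage $k$ has probability at most
$$\exp(-c\,\alpha_{j,k}N_j)\le\exp(-cL^{1/2}\ell_1^{-3}).$$
Summing over the stages proves (c). □

**Proof of the theorem.** By Lemma 3(b), we have defined an $r$-stage procedure. Fix $f$ and $t$.

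Call a level $j$ *quiet* if all $\tilde f_N$ with $N\ge N_{j'}$ have bias at most $\sigma/\sqrt n$ in the uniform norm. Let $\Omega$ be the event that some level is active at $t$ and $\hat\jmath$ is quiet. We sum over the possible values of $\hat\jmath$ and $U'$, and use the Cauchy–Schwarz inequality and Lemma 3(c). This gives

$$\mathbf E|\hat f_n(t)-f(t)|^p\mathbb 1_\Omega\le C\ell_1(L^2/n)^{p/2}L^{-p-1}=o(n^{-p/2}). \tag{11}$$

*Pseudo-parametric classes.* Let $f\in\mathcal A(L/C_+,M_+)$. By Lemma 1(d) the bias of $\tilde f_N$ is $O(1/n)$ for $N\ge l_0=\lceil C_+\rceil$. Thus all levels are quiet for large $n$, and by (11) it suffices to consider $\tilde f_{\hat l}$.

If $\hat l\le l_0$, its error is at most $\sigma l_0/\sqrt n+|\tilde f_{l_0}(t)-f(t)|$. For $l>l_0$,
$$\mathbf P(\hat l=l)\le\sum_{l'=l}^d\mathbf P\big(|\tilde f_{l'}(t)-\tilde f_{l-1}(t)|>\sigma l'/\sqrt n\big)\le Ce^{-cl}.$$
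These values of $\hat l$ contribute at most $C\sum_l(l/n)^{p/2}e^{-cl/2}=O(n^{-p/2})$ to the risk. Hence the procedures belong to $\mathcal F_p(r)$.

*Non-parametric classes.* Let $f\in\mathcal A(\gamma,M)$ with $(\gamma,M)\in\Gamma_{n,m}$, and put $j_*=j(\gamma)$. For $N\ge N_{j_*}$ the bias is at most $CL^2n^{-(1+\varepsilon)/2}\le\sigma/\sqrt n$. Thus all levels $j\ge j_*+2q$ are quiet. Outside $\Omega$, therefore, $\hat\imath$ belongs to
$$\mathcal I=q\mathbb Z\cap[-q,\ j_*+(v+2)q].$$

Suppressing the argument $t$, put
$$E_j=\sum_{k\le r'}|T_j^{(k)}-\mathbf ET_j^{(k)}|,\qquad
\Xi=\frac{\sigma(d+1)}{\sqrt n}+\sum_{j=0}^{j_*}E_j+\sum_{i\in\mathcal I}|\tilde f_{N_i}-\mathbf E\tilde f_{N_i}| .$$
By Lemma 3(a) and the geometric growth of $R_k$ and $N_j$, we have $\mathbf E\,\Xi^p\le C\sigma_{j_*}^p$. If level $j$ is inactive at $t$, its cell failed one of the tests, and so

$$|b_j-b_{j'}|\le\lambda_j\hat\sigma_j+E_j. \tag{12}$$

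Define the non-random quantities
$$i_0=(j_*)',\qquad\Delta=b_{i_0}-b_{j_*},\qquad S=(1+2\varepsilon)^{1/2}\lambda_{j_*}\sigma_{j_*}.$$
For $0\le j\le j_*$ and $y=N_{j_*}/N_j$ we have $z_j\le z_{j_*}+1+\log y$. Thus $\lambda_j^2\le(2+\log y)\lambda_{j_*}^2\le2\sqrt y\,\lambda_{j_*}^2$, and

$$\lambda_j\hat\sigma_j\le2\varepsilon^{-1/2}(1+\varepsilon)^{-(j_*-j)/4}S. \tag{13}$$

We now work outside $\Omega$. If $\hat\imath>j_*$, the error is at most $\Xi$. If $\hat\imath\le j_*$, all levels $j\ge\hat\imath$ are inactive, and (12) gives $|\Delta|\le S/\sqrt{w(t)}+\Xi$. In this case there are two possibilities.

- If $\hat\imath\le i_0$, sum (12) over the multiples of $q$ in $(\hat\imath,i_0]$. By (13) and the choice of $q$, this gives $|b_{\hat\imath}-b_{i_0}|\le\varepsilon S+\Xi$.
- Otherwise $\hat\imath=i_0+q$, and $|b_{\hat\imath}-b_{i_0}|\le2\varepsilon^{-1/2}S+\Xi$. This event has probability at most $1/v$, because $U'$ is independent of $\hat\jmath$.

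The inequalities $(1+\varepsilon)S/\sqrt{w(t)}<|\Delta|\le S/\sqrt{w(t)}+\Xi$ imply $|\Delta|\le(1+1/\varepsilon)\Xi$. So in all cases, outside $\Omega$,
$$|\hat f_n-f|\le|\Delta|\,\mathbb 1\Big\{|\Delta|\le\frac{(1+\varepsilon)S}{\sqrt{w(t)}}\Big\}+\varepsilon S+2\varepsilon^{-1/2}S\,\mathbb 1\{\hat\imath=i_0+q\}+C\,\Xi .$$

Since $\Delta$ is non-random, (8) bounds the $p$-th moment of the first term by $((1+\varepsilon)S/\sqrt{w_*})^p$, whatever the value of $\Delta$. The $p$-th moment of the third term is at most $(2\varepsilon S)^p$. The functional $(\mathbf E|\cdot|^p)^{\min(1,1/p)}$ is subadditive. Together with (11), this gives
$$\big(\mathbf E|\hat f_n-f|^p\big)^{2/p}\le\big(w_*^{-1}+\delta_p(\varepsilon)\big)S^2+C\sigma_{j_*}^2,$$
where $\delta_p(\varepsilon)\to0$ as $\varepsilon\to0$.

By (7), $S^2\le2(1+2\varepsilon)(1+4\varepsilon)(c_m+1+A)\sigma_{j_*}^2$. Also $\sigma_{j_*}^2\le(1+\varepsilon)^2\sigma^2N_\gamma/n'$ and $2/w_*=\kappa$. The theorem follows on taking $\varepsilon$ small enough. □

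### 4.2 Lower bound

**Theorem 2** *Let $p>0$ and $0<\delta<\kappa$. For every sequence of procedures in $\mathcal F_p(r)$ there is a constant $C$ such that, for all large $n$ and every choice of $\upsilon_m\in\Gamma_{n,m}$,*
$$\sum_{m\in\mathcal M_n}\exp\Big(-\frac{\Pi_n(\upsilon_m)}{\kappa-\delta}\Big)\le Ce^{-\ell_r}.$$

**Proof.** We shall establish the following assertion.

$(*)$ *Let $c_0>0$. Suppose that, along a subsequence, there are non-empty sets $G\subset\mathcal M_n$ and pairs $\upsilon_m\in\Gamma_{n,m}$ such that $\Lambda=\log|G|+\ell_r\to\infty$ and $\Pi_n(\upsilon_m)\le c_0\Lambda$ for all $m\in G$. Then $c_0\ge\kappa$.*

To see that this suffices, take $c_0\in(\kappa-\delta,\kappa)$. By $(*)$ there is a constant $C_0$ such that every non-empty $G$ satisfies
$$\log|G|+\ell_r\le C_0+c_0^{-1}\max_{m\in G}\Pi_n(\upsilon_m).$$
Hence at most $\exp(C_0+y/c_0-\ell_r)$ bands have $\Pi_n(\upsilon_m)\le y$. Multiplying by $e^{-(y-1)/(\kappa-\delta)}$ and summing over $y=1,2,\dots$ gives the theorem.

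*The alternatives.* To prove $(*)$, fix $\eta\in(0,1/4)$. With $\upsilon_m=(\gamma,M)$ associate the integer $N=\lfloor(1-\eta)N_\gamma\rfloor$. Retain every $\lceil12\log\Lambda+2\rceil$-th element of $G$, starting with the first. We obtain a set $\mathcal N$ of such integers with
$$|\mathcal N|\ge|G|/(14\log\Lambda),$$
any two of which have ratio at least $\Lambda^{12}$. All of them exceed $L^{1/2}/3$, while $\Lambda=O(\ell_2)$.

Fix $u>0$. For $t\in J_\eta$ and $N\in\mathcal N$ put
$$f_{t,N}=\frac{\theta\sigma}{\sqrt n}\,\varphi_{t,N},\qquad\theta^2=\frac{2(1-4\eta)\Lambda}u .$$
This polynomial is bounded in the corresponding ellipse by $2\theta\sigma\sqrt N\,n^{-\eta/2}$, which is at most $1/L$ for large $n$. It therefore belongs to $\mathcal A(\upsilon_m)$. Let $\mathbf Q_{t,N}$ be the law of the data under $f_{t,N}$, and let $\mathbf P,\mathbf E$ refer to $f\equiv0$. From now on constants may depend on $\eta$, $u$ and the sequence of procedures.

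Consider the event $A_t=\{|\hat f_n(t)|\le\sigma L^{1/4}/\sqrt n\}$. By Definition 2,

$$\mathbf P(A_t^c)\le Ce^{-p\ell_1/4}. \tag{14}$$

Under $f_{t,N}$, the error on $A_t$ is at least $(1-o(1))\theta\sigma\sqrt{N/n}$, by Lemma 1(b). The assumption of $(*)$ thus gives, uniformly in $t$ and $N$,

$$\mathbf Q_{t,N}(A_t)\le(u/a)^{p/2}+o(1),\qquad a=\frac{2(1-\eta)(1-4\eta)}{c_0}. \tag{15}$$

We shall construct random variables $X_n\ge0$, not depending on $u$, with mean at most $1/\omega(J_\eta)+\eta+o(1)$, such that for every $u>0$

$$\operatorname{Prob}(X_n\le u)\le\sup_{t,N}\mathbf Q_{t,N}(A_t)+o(1). \tag{16}$$

Then (15) and Fatou's lemma yield
$$\frac1{\omega(J_\eta)}+\eta\ge\int_0^a\big(1-(u/a)^{p/2}\big)\,du=\frac{ap}{p+2}=(1-\eta)(1-4\eta)\frac\kappa{c_0},$$
and $(*)$ follows as $\eta\to0$.

*Likelihood ratios.* Let $\mu_i$ be the measure placing mass $1/n$ at each of the points $\arccos x_1,\dots,\arccos x_i$. Put $I_i(t,N)=\int\varphi_{t,N}^2d\mu_i$, and let $Z_i^N$ be the density of $\mathbf Q_{t,N}$ with respect to $\mathbf P$ on $\mathcal G_i$. Then

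$$\log Z_i^N=\theta S_i+\theta^2I_i(t,N)/2, \tag{17}$$

where, under $\mathbf Q_{t,N}$, the process $S_i$ is a martingale with predictable variation $I_i(t,N)$.

Given a stopping time $\nu\le n$, let $\tau_N$ be the largest $i\le\nu$ for which $I_i(t,N)\le u$ and $\mu_i^*(t)\le\Lambda$. This is a stopping time, because $\mu_{i+1}$ is $\mathcal G_i$-measurable. Put
$$Z_*=e^{(1-3\eta)\Lambda},\qquad Y_N=Z_{\tau_N}^N\,\mathbb 1\{Z_{\tau_N}^N\le Z_*\}.$$

**Lemma 4** *Uniformly in $t$, $N$ and $\nu$,*

(a) $\mathbf EY_N=\mathbf Q_{t,N}(Z^N_{\tau_N}\le Z_*)=1-o(1)$;

(b) *the average $\bar Y$ of the $Y_N$ over any non-empty set $\mathcal N'\subset\mathcal N$ satisfies $\mathbf E\bar Y^2\le1+o(1)+Z_*/|\mathcal N'|$.*

**Proof of lemma.** (a) By (17), $Z^N_{\tau_N}>Z_*$ implies $\theta S_{\tau_N}>\eta\Lambda$. By Chebyshev's inequality this has $\mathbf Q_{t,N}$-probability at most $\theta^2u/(\eta\Lambda)^2=O(1/\Lambda)$.

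(b) For $N\ne N'$ the process
$$Z^N_{i\wedge\tau_N}Z^{N'}_{i\wedge\tau_{N'}}\exp\Big(-\theta^2\int\varphi_{t,N}\varphi_{t,N'}\,d\mu_{i\wedge\tau_N\wedge\tau_{N'}}\Big)$$
is a $\mathbf P$-martingale with mean one. By (5), the exponent is bounded in absolute value by $C\theta^2\Lambda\cdot\Lambda^{-3}=O(1/\Lambda)$. Hence $\mathbf EY_NY_{N'}\le1+o(1)$. The diagonal terms satisfy $\mathbf EY_N^2\le Z_*$. □

We return to (16). After passing to a further subsequence, one of the following two cases holds for all $n$.

*Case 1: $\ell_r\le\eta\Lambda$.* Here the number of stages plays no role. Since $|G|\ge e^{(1-\eta)\Lambda}$, the set $\mathcal N$ contains $B=\lceil\Lambda\rceil$ successive blocks $\mathcal N_b$, each with at least $e^{(1-2\eta)\Lambda}$ elements. Apply Lemma 2 to the random measure $\mu_n$, and put
$$X_n=g_b(t)+\eta .$$
Here $t$ and $b$ are uniform on $J_\eta$ and $\{1,\dots,B\}$, the data have law $\mathbf P$, and the three are independent. The mean of $X_n$ is at most $1/\omega(J_\eta)+\eta$.

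Fix $t$ and $b$, and apply Lemma 4 with $\nu=n$ and $\mathcal N'=\mathcal N_b$. It gives $\mathbf E(\bar Y-1)^2=o(1)$. On the event
$$F=A_t\cap\Big\{\max_{N\in\mathcal N_b}I_n(t,N)\le u,\ \ \mu_n^*(t)\le\Lambda\Big\}$$
we have $\tau_N=n$ for all $N\in\mathcal N_b$. Therefore
$$\frac1{|\mathcal N_b|}\sum_{N\in\mathcal N_b}\mathbf Q_{t,N}(A_t)\ge\mathbf E\,\bar Y\mathbb 1_F\ge\mathbf P(F)-o(1).$$
By Lemma 2, (4) and (14), the average of $\mathbf P(F)$ over $t$ and $b$ is at least $\operatorname{Prob}(X_n\le u)-o(1)$. This proves (16).

*Case 2: $\ell_r>\eta\Lambda$.* Now $\ell_r\to\infty$, and $\ell_k=e^{\ell_{k+1}}$ for all $k<r$. Draw $t$ and $N$ independently and uniformly from $J_\eta$ and $\mathcal N$. Let $\bar{\mathbf Q}$ and $\bar{\mathbf P}$ be the joint laws of $(t,N,\text{data})$ when the data follow $\mathbf Q_{t,N}$ and $\mathbf P$ respectively. Put
$$X_n=I_{\nu_1}(t,N).$$
The first-stage knots depend only on $\zeta$, so $X_n$ has the same distribution under both laws. By Lemma 1(b), its mean is at most $1/\omega(J_\eta)+o(1)$.

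We show that the design cannot concentrate near $t$ quickly enough to detect $f_{t,N}$. For $2\le k\le r$ let $\rho_k=\ell_{r-k+1}$, and define the events
$$\Omega_1=\{X_n\le u,\ \mu_{\nu_1}^*(t)\le\Lambda\},\qquad
\Omega_k=\{\mu_{\nu_k}^*(t)\le\rho_k^{1-\eta}\},\qquad\Omega_{r+1}=A_t .$$
By Definition 1, for given $t$ the event $\Omega_{k+1}$ belongs to $\mathcal G_{\nu_k}$. By (4) and (14),

$$\bar{\mathbf Q}(\Omega_1)\ge\operatorname{Prob}(X_n\le u)-o(1),\qquad\bar{\mathbf P}(\Omega_2^c)\le Ce^{-(1-\eta)\ell_r}, \tag{18}$$

$$\bar{\mathbf P}(\Omega_{k+1}^c)\le Ce^{-c\rho_k},\qquad2\le k\le r. \tag{19}$$

For the passage from the first stage to the second, apply Lemma 4 with $\nu=\nu_1$ and $\mathcal N'=\mathcal N$. Here
$$Z_*/|\mathcal N|\le14\,(\log\Lambda)\,e^{\ell_r-3\eta\Lambda}\le e^{(1-2\eta)\ell_r}.$$
On $\Omega_1$ we have $\tau_N=\nu_1$, and the event $\Omega_2$ does not depend on $N$. Thus, by the Cauchy–Schwarz inequality and (18),

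$$\bar{\mathbf Q}(\Omega_1\setminus\Omega_2)\le o(1)+\int_{\Omega_2^c}\bar Y\,d\bar{\mathbf P}\le o(1)+Ce^{-\eta\ell_r/2}=o(1). \tag{20}$$

Next let $2\le k\le r$. By (5), on $\Omega_k$ we have $I_{\nu_k}(t,N)\le C_1\rho_k^{1-\eta}$. Stop the martingale in (17) at $\nu_k$, or just before its variation exceeds this bound if that happens earlier. Chebyshev's inequality gives
$$\bar{\mathbf Q}\big(\Omega_k,\ \log Z_{\nu_k}^N>C_1\theta^2\rho_k^{1-\eta}\big)\le\frac4{C_1\theta^2\rho_k^{1-\eta}} .$$
Since $\theta\to\infty$, a change of measure on $\mathcal G_{\nu_k}$ yields

$$\bar{\mathbf Q}(\Omega_k\setminus\Omega_{k+1})\le\rho_k^{-(1-\eta)}+\exp\big(C_1\theta^2\rho_k^{1-\eta}\big)\,\bar{\mathbf P}(\Omega_{k+1}^c). \tag{21}$$

In the present case $\theta^2\le C\ell_r\le C\log\rho_k$. By (19), the right side of (21) is therefore at most $2\rho_k^{-1/2}$ for large $n$, simultaneously for all $k$. Since $\rho_2=e^{\ell_r}\to\infty$ and $\rho_{k+1}=e^{\rho_k}$, the sum of these bounds tends to zero, even when $r$ is unbounded.

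Together with (18) and (20), this gives $\bar{\mathbf Q}(A_t)\ge\operatorname{Prob}(X_n\le u)-o(1)$. This proves (16) and completes the proof of the theorem. □

**Remark 1** *With one stage, no choice of the knots, random or not, reduces the payment below the order $\ell_1$.* Indeed, $\mu_n$ then depends only on $\zeta$. For a large constant $y$, the event $\{\mu_n^*(t)\le y\}$ has $\bar{\mathbf Q}$-probability at least $1/2$. Take $\theta^2=c\ell_1$ with $c$ small. The change of measure used for (21), together with (14), gives $\bar{\mathbf Q}(A_t)\ge1/2-o(1)$. Hence the payment is at least a constant multiple of $\theta^2$.

### 4.3 Fixed classes and whole scales

**Corollary 1** *For every $\delta>0$ there is a sequence of procedures in $\mathcal F_p(r)$ such that, for large $n$ and all $(\gamma,M)\in\Gamma_n$,*
$$\Pi_n(\gamma,M)\le(\kappa+\delta)\big(\ell_r+2\log(4+|\log\gamma|)\big)+C .$$
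*Conversely, every sequence in $\mathcal F_p(r)$ satisfies $\inf_{\Gamma_n}\Pi_n\ge(\kappa-\delta)\ell_r-C$ for large $n$. In particular, for fixed $r\ge2$ and fixed $(\gamma,M)$,*
$$\inf_{\mathcal F_p(r)}\ \limsup_{n\to\infty}\frac{\Pi_n(\gamma,M)}{\ell_r}=\frac{2p}{p+2},$$
*and this infimum is approached by procedures which do not depend on $(\gamma,M)$.*

**Proof.** Apply Theorem 1 with $c_m=\ell_r+2\log(3+|m|)$. For the converse, keep one term of the sum in Theorem 2. □

**Corollary 2** *If $r_n\ge\log^*n-O(1)$, one sequence of procedures in $\mathcal F_p(r)$ has bounded payment on every fixed class $\mathcal A(\gamma,M)$. Otherwise no sequence in $\mathcal F_p(r)$ has bounded payment on even one fixed class.*

**Proof.** The sequence $\ell_{r_n}$ is bounded if and only if $\log^*n-r_n$ is bounded above. Apply Corollary 1. □

**Corollary 3** *For the worst case over the whole scale,*
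$$\inf_{\mathcal F_p(r)}\ \limsup_{n\to\infty}\ \frac{\sup_{\upsilon\in\Gamma_n}\Pi_n(\upsilon)}{\log\log\log n}=
\begin{cases}\dfrac{4p}{p+2},&r_n\equiv2,\\[2mm]\dfrac{2p}{p+2},&r_n\ge3.\end{cases}$$

**Proof.** Take $c_m=\ell_r+\log|\mathcal M_n|$ in Theorem 1. Theorem 2 gives the matching bound $\sup_{\Gamma_n}\Pi_n\ge(\kappa-\delta)(\ell_r+\log|\mathcal M_n|)-C$. Finally, $\log|\mathcal M_n|\sim\ell_2$, and $\ell_r=o(\ell_2)$ for $r\ge3$. □

**Remark 2** *Theorems 1 and 2 give the exact leading constant whenever the payment tends to infinity. In the bounded regime of Corollary 2 the additive constants matter, and we have not determined their best values.*
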